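# HOW LARGE IS THE REGION OF CONVERGENCE OF BROYDEN'S METHOD WITH PROJECTED UPDATES?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gay and Schnabel's projected form of Broyden's method is locally Q-superlinearly convergent, but their bound on the deterioration of its Jacobian approximations is exponential in the number $n$ of equations. We consider the method with unit steps, exact arithmetic and a fixed restart parameter $\tau>1$, near a zero at which the Jacobian is nonsingular and Hölder continuous. When the Jacobian error is measured in the Frobenius norm, we show that the worst-case normalized radius of convergence is $n^{-c_n/\ln\ln n}$, where
$$\tfrac12\ln(\tau^4-\tau^2+1)-o(1)\le c_n\le 2\ln\tau+o(1).$$
For the recommended value $\tau=10$ the two constants are about $4.600$ and $4.605$. Our examples also show that the method, unlike Broyden's, need not be locally convergent in Hilbert space.

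## Contents

1. Introduction
2. The Projected Method
3. Behavior of the Linear Error Recurrence
4. Local Q-Superlinear Convergence in a Large Region
5. Examples of Failure
6. Summary and Conclusions
7. References

## 1. Introduction

We consider the problem
$$\text{solve } F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$
using only values of $F$. Quasi-Newton methods approach it by the iteration
$$x_{i+1}=x_i-B_i^{-1}F(x_i), \tag{1.2}$$
where $B_i$ approximates the Jacobian. Broyden's [1965] update makes $B_{i+1}$ reproduce the latest change in $F$. The projected update of Gay and Schnabel [1977] also preserves the earlier secant equations. Their Algorithm II restarts, keeping its matrix, whenever the sine of the angle between the new step and the span of the remembered steps is at most $1/\tau$.

Both methods converge locally to a zero $x^*$ if $J=F'(x^*)$ is nonsingular and $\|F'(x)-J\|\le K\|x-x^*\|^\rho$. We take $0<\rho\le1$. After multiplying $F$ and $B_0$ by $J^{-1}$, translating, and rescaling, we may assume that $x^*=0$ and
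$$F(0)=0,\qquad \|F'(x)-I\|\le\|x\|^\rho . \tag{1.3}$$
For Broyden's method it then suffices that $\|x_0\|^\rho$ and $\|B_0-I\|_F$ lie below a bound independent of $n$ [Broyden, Dennis & Moré, 1973], and the theory extends to Hilbert space [Sachs, 1986]. For the projected method, Lemma 4.4 of Gay and Schnabel multiplies the effect of the nonlinearity on $\|B_i-I\|_F$ by $(2\tau)^{n-1}$. Their proof therefore needs $\|x_0\|$ to be exponentially small in $n$.

In this paper we determine how much of this loss is real. Let $\Delta(n)$ be the supremum of those $\delta$ for which Algorithm II converges to $0$ whenever (1.3) holds, $\|x_0\|^\rho\le\delta$ and $\|B_0-I\|_F\le\delta$. We prove that, for fixed $\tau$ and $\rho$,
$$\tfrac12\ln(\tau^4-\tau^2+1)-o(1)\ \le\ \frac{\ln\ln n}{\ln n}\,\ln\frac1{\Delta(n)}\ \le\ 2\ln\tau+o(1). \tag{1.4}$$
Thus the radius tends to zero, but more slowly than any negative power of $n$. The two constants differ by less than a factor of two for every $\tau>1$, and by about $0.1\%$ for $\tau=10$.

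If we require the much better starting point $\|x_0\|^\rho\le\delta\exp(1-n^a)$, with $0\le a<1$, both constants are simply multiplied by $1-a$. So when the tolerance on $B_0$ is held fixed, Gay and Schnabel's exponential requirement on $x_0$ cannot be relaxed to $\exp(-n^a)$ for any $a<1$. A slightly smaller tolerance on $B_0$ removes that requirement altogether.

The restart test has been used widely in work on Anderson acceleration. Rohwedder and Schneider [2011] sharpened some of Gay and Schnabel's estimates for the inverse form of the update, under a linear independence hypothesis. Chupin, Dupuy, Legendre and Séré [2021] proved local convergence of a related restarted method. Zhang, O'Donoghue and Boyd [2018, Lemma 3] treat a variant of the direct form and obtain a bound on its matrices that is exponential in the memory length. Ye, Lin, Chang and Zhang [2024] avoid restarts by using derivative information. We know of no published subexponential bound for Algorithm II itself, and of no published example showing that $\Delta(n)\to0$.

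In Section 2 we state the algorithm and observe that its restart test keeps the residuals independent, as well as the steps. In Section 3 we deduce that the Jacobian error can grow, in the long run, by at most about $\tau^2$ per restart. In Section 4 we show that at most about $\ln n/\ln\ln n$ cycles between restarts can produce appreciable growth. Section 5 constructs the examples, and Section 6 gives our conclusions.

Throughout, $\|\cdot\|$ is the $\ell_2$ norm of a vector or matrix, $\|\cdot\|_F$ is the Frobenius norm, and $[v_1,\dots,v_k]$ is the span of $v_1,\dots,v_k$.

## 2. The Projected Method

We use unit steps, as in Gay and Schnabel's convergence theorem, and we stop only at an exact zero.

**Algorithm II** (Gay and Schnabel). Let $x_0$, $B_0$ and $\tau>1$ be given. For $i=0,1,2,\dots$, stop if $F(x_i)=0$, and otherwise set
$$s_i=-B_i^{-1}F(x_i),\qquad x_{i+1}=x_i+s_i,\qquad y_i=F(x_{i+1})-F(x_i). \tag{2.1a}$$
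Let $\hat s_i$ be the component of $s_i$ orthogonal to $[s_\ell,\dots,s_{i-1}]$, where $\ell$ is the index of the latest restart (initially $0$). If $\|s_i\|\ge\tau\|\hat s_i\|$, restart by setting $\ell=i$ and $\hat s_i=s_i$. Then set
$$B_{i+1}=B_i+\frac{(y_i-B_is_i)\hat s_i^T}{\hat s_i^Ts_i}. \tag{2.1b}$$

The iterations that share a value of $\ell$ form a *cycle*. A cycle has length at most $n$. Write
$$u_i=s_i/\|s_i\|,\qquad q_i=\hat s_i/\|\hat s_i\|,\qquad c_i=F(x_{i+1})/\|\hat s_i\|.$$
Within a cycle the $q_i$ are orthonormal, and
$$B_{i+1}=B_i+c_iq_i^T, \tag{2.2a}$$
$$q_i^Tu_i>1/\tau,\qquad q_i^Tu_k=0\quad(\ell\le k<i), \tag{2.2b}$$
$$B_{i+1}s_k=y_k\quad(\ell\le k\le i). \tag{2.2c}$$

Gay and Schnabel's deterioration estimate does not use the way the steps are chosen. The following lemma does.

**Lemma 2.1** Suppose that $i$ and $i+1$ belong to the cycle starting at $\ell$, with $B_i$ and $B_{i+1}$ nonsingular. Then
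$$\operatorname{dist}\big(F(x_{i+1}),[F(x_\ell),\dots,F(x_i)]\big)\ge\frac{\|F(x_{i+1})\|}{\tau\|B_i\|\,\|B_i^{-1}\|}.$$

**Proof:** Let $V=[s_\ell,\dots,s_i]$. Since $F(x_i)=-B_is_i$ and $y_k=B_is_k$ for $\ell\le k<i$, all of $F(x_\ell),\dots,F(x_i)$ lie in $B_iV$. By (2.2a) and $B_{i+1}s_{i+1}=-F(x_{i+1})$, the nonzero vector $B_is_{i+1}$ is a multiple of $F(x_{i+1})$. There is no restart at $i+1$, so
$$\operatorname{dist}(B_is_{i+1},B_iV)\ge\frac{\|\hat s_{i+1}\|}{\|B_i^{-1}\|}\ge\frac{\|B_is_{i+1}\|}{\tau\|B_i\|\,\|B_i^{-1}\|}.\qquad\blacksquare$$

## 3. Behavior of the Linear Error Recurrence

In this section we study the recurrence obeyed by $B_i-I$ during a cycle on a linear problem. Section 4 will reduce the nonlinear case to it. Lemma 3.1 bounds the corrections made in one cycle, and Lemma 3.2 bounds their combined effect apart from the last one. Theorem 3.3 shows that the last corrections do not raise the long-run bound.

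Let $\omega>1$. An *$\omega$-sweep* is a sequence of possibly rectangular matrices $A_0,\dots,A_m$, with $A_i=A_{i-1}+c_iq_i^T$, for which the $q_i$ are orthonormal and there are unit vectors $u_i$ such that
$$q_i^Tu_i\ge1/\omega,\qquad q_i^Tu_k=0\ \ (k<i),\qquad A_iu_i=0\qquad(1\le i\le m), \tag{3.1a}$$
$$\operatorname{dist}(c_i,[c_1,\dots,c_{i-1}])\ge\|c_i\|/\omega>0\qquad(1\le i<m). \tag{3.1b}$$
Note that (3.1b) is not required of $c_m$. A positive multiple of a sweep is a sweep.

Let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be the singular values of $A$, followed by zeros, and put
$$\pi_k(A)=\sigma_1(A)\cdots\sigma_k(A),\qquad \Phi(A)=\ln\det(I+AA^T).$$
We use the following standard facts (see [Horn & Johnson, 1991, Chapter 3] for the singular value inequalities). Multiplication by a matrix of norm at most $1$ increases no singular value, and $\sigma_k(A+S)\le\sigma_k(A)+\|S\|$. The function $\pi_k$ is submultiplicative and bounds every $k\times k$ minor. For positive semidefinite $S$ and $S'$,
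$$\det(I+S+S')\le\det(I+S)\det(I+S'). \tag{3.2}$$

By (3.1a), $A_i=A_{i-1}P_i$ with $P_i=I-u_iq_i^T/(q_i^Tu_i)$. This projection has $\sigma_1\le\omega$ and $\sigma_2\le1$. Hence $P_iP_i^T\preceq I+(\omega^2-1)vv^T$ for some unit vector $v$. Since $v^TA^T(I+AA^T)^{-1}Av\le1$, every $A$ satisfies
$$\pi_k(AP_i)\le\omega\,\pi_k(A),\qquad \Phi(AP_i)\le\Phi(A)+2\ln\omega. \tag{3.3}$$

**Lemma 3.1** In an $\omega$-sweep, let the columns of $\tilde U$ be the Gram–Schmidt orthonormalization of $u_1,\dots,u_{m-1}$, and let $Y=A_0\tilde U$. Then for every $t>0$,
$$\sum_{i<m}\ln\big(1+t^2\|c_i\|^2/\omega^4\big)\le\Phi(tY)\le\Phi(tA_0). \tag{3.4}$$
Moreover, the $k$-th largest of $\|c_1\|,\dots,\|c_{m-1}\|$ is at most $\omega^2\pi_k(A_0)^{1/k}$.

**Proof:** By (3.1a), $A_{m-1}\tilde U=0$. Thus $Y=-(c_1,\dots,c_{m-1})Q^T\tilde U$, where $Q=(q_1,\dots,q_{m-1})$. The matrix $Q^T\tilde U$ is upper triangular, with diagonal entries
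$$q_i^Tu_i/\operatorname{dist}(u_i,[u_1,\dots,u_{i-1}])\ge1/\omega.$$
Let $Z$ be the Gram–Schmidt orthonormalization of $c_1,\dots,c_{m-1}$. By (3.1b), $X=Z^TY$ is upper triangular with $|X_{ii}|\ge\|c_i\|/\omega^2$.

A product of $k$ diagonal entries of $X$ is a minor of $X$, so its modulus is at most $\pi_k(A_0)$. This gives the last assertion. By the Cauchy–Binet formula, $\det(I+t^2XX^T)$ is the sum of the squares of all minors of $tX$, including the empty one. The principal minors alone contribute $\prod_i(1+t^2X_{ii}^2)$, which gives (3.4). ∎

**Lemma 3.2** In an $\omega$-sweep, $\Phi(A_{m-1}/\omega^2)\le\Phi(A_0)$.

**Proof:** Put $N=A_{m-1}$, $S=N-A_0$, $b=\omega^4-1$, and
$$H=I+N^TN/\omega^4,\qquad W=(bA_0-S)/(\omega^2\sqrt b).$$
Expansion shows that
$$I+A_0^TA_0+S^TS/b=H+W^TW. \tag{3.5}$$
Because $N\tilde U=0$, we have $H\tilde U=\tilde U$, and hence $H^{-1}\succeq\tilde U\tilde U^T$. We also have $W\tilde U=\omega^2Y/\sqrt b$. Therefore
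$$\ln\det(H+W^TW)=\ln\det H+\ln\det(I+WH^{-1}W^T)\ge\Phi(N/\omega^2)+\Phi(\omega^2Y/\sqrt b).$$
By (3.2) and (3.5), the same quantity is at most $\Phi(A_0)+\Phi(S/\sqrt b)$. Finally $SS^T=\sum_{i<m}c_ic_i^T$, so (3.2) and (3.4) give
$$\Phi(S/\sqrt b)\le\sum_{i<m}\ln(1+\|c_i\|^2/b)\le\Phi(\omega^2Y/\sqrt b).$$
Combining the three inequalities proves the lemma. ∎

**Theorem 3.3** For $\lambda>\omega^2$ there is a constant $C$, depending only on $\omega$ and $\lambda$, with the following property. Suppose $A'$ is obtained from $A$ by $T$ $\omega$-sweeps and any number of right multiplications by matrices of norm at most $1$, in any order. Then
$$\|A'\|_F\le C\lambda^T\|A\|_F.$$

**Proof:** We may assume $\|A\|_F=1$, so that $\Phi(A)\le1$. By Lemma 3.2 and (3.3), a matrix $M$ reached after exactly $j$ sweeps satisfies
$$\Phi(M/\omega^{2j})\le\Gamma:=1+2T\ln\omega. \tag{3.6}$$
Choose $\eta>0$ and an integer $R\ge1$ with $(1+\eta)\omega^{2+1/R}<\lambda$. Then choose $1=\beta_1\le\dots\le\beta_{R+1}$ successively, so that
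$$\beta_k^k\big((1+\zeta_k)^k-1\big)\le\eta,\qquad\text{where }\zeta_k=\sqrt R\,\omega^2/\beta_{k+1}\quad(1\le k\le R).$$
Put $f_j=\omega^{2j}(\Gamma e^{\Gamma/R})^{1/2}$ and
$$V_j(M)=\max\big\{\beta_1\pi_1(M),\ \beta_2\pi_2(M)^{1/2},\ \dots,\ \beta_R\pi_R(M)^{1/R},\ \beta_{R+1}f_j\big\}.$$
The right multiplications do not increase $V_j$. We claim that sweep number $j+1$, from $A_0$ to $A_m$, satisfies
$$V_{j+1}(A_m)\le(1+\eta)\omega^2V,\qquad V:=V_j(A_0). \tag{3.7}$$

Arrange $\|c_1\|,\dots,\|c_{m-1}\|$ as $\gamma_1\ge\gamma_2\ge\cdots$. By (3.4) and (3.6), the numbers $z_i=\gamma_i^2/\omega^{4j+4}$ satisfy $\sum\ln(1+z_i)\le\Gamma$. Hence $1+z_i\le e^{\Gamma/R}$ for $i>R$. The inequality $z\le(1+z)\ln(1+z)$ now gives $\sum_{i>R}\gamma_i^2\le\omega^4f_j^2$. For $i\le R$, Lemma 3.1 gives $\gamma_i\le\omega^2V/\beta_i$. Thus
$$\sum_{i>k}\gamma_i^2\le\zeta_k^2V^2\qquad(1\le k\le R).$$

Fix $k\le R$. Mark the index $m$ and the indices of the $k$ largest other corrections, or all indices if there are fewer. Let $S$ be the sum of the unmarked terms $c_iq_i^T$, so that $\|S\|\le\zeta_kV$. If $i_1<\dots<i_p$ are the marked indices, then
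$$A_m=(A_0+S)P_{i_1}\cdots P_{i_p}.$$
Indeed, by induction, the matrix to which a marked $P_i$ is applied differs from $A_{i-1}$ only by terms $c_hq_h^T$ with $h>i$. These annihilate $u_i$, so multiplication by $P_i$ adds exactly $c_iq_i^T$.

Since $p\le k+1\le2k$ and $\sigma_1(A_0)\le V$, (3.3) yields
$$\pi_k(A_m)\le\omega^{2k}\prod_{i\le k}\big(\sigma_i(A_0)+\zeta_kV\big)\le\omega^{2k}\Big(\pi_k(A_0)+\big((1+\zeta_k)^k-1\big)V^k\Big).$$
So $\beta_k^k\pi_k(A_m)\le(1+\eta)\omega^{2k}V^k$. As $f_{j+1}=\omega^2f_j$, this proves (3.7).

We have $V_0(A)=\beta_{R+1}f_0$. Using $z\le(1+z)\ln(1+z)$ and (3.6) once more,
$$\|A'\|_F^2\le(\omega^{4T}+\|A'\|^2)\Gamma\le2\Gamma V_T(A')^2.$$
Therefore
$$\|A'\|_F\le\sqrt2\,\beta_{R+1}\Gamma e^{\Gamma/(2R)}\big((1+\eta)\omega^2\big)^T\le C\lambda^T.\qquad\blacksquare$$

## 4. Local Q-Superlinear Convergence in a Large Region

We now turn to nonlinear $F$. Lemma 4.1 converts each cycle into a sweep by storing the nonlinear terms in extra columns. Lemma 4.2 shows that short cycles are harmless, and Lemma 4.3 that long cycles are rare. Theorem 4.4 combines them.

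Fix $0\le a<1$ and put
$$\nu=(1-a)\frac{\ln n}{\ln\ln n},\qquad \varepsilon_i=\|x_i\|^\rho.$$
We assume that $F$ is differentiable and satisfies (1.3) on an open ball about $0$ containing $x_0$, and that
$$\|B_0-I\|_F\le\delta,\qquad \|x_0\|^\rho\le\delta\exp(1-n^a). \tag{4.1}$$
In the three lemmas we also assume that $0<\delta\le\eta\le1/8$, that steps $s_0,\dots,s_{N-1}$ have been taken, and that
$$\|B_i-I\|_F\le\eta\qquad(0\le i<N). \tag{4.2}$$
The last cycle is cut off at index $N-1$. Constants $C$ depend only on $\tau,\rho,\eta$.

**Lemma 4.1** For $i<N$,
$$\|x_{i+1}\|\le4\eta\|x_i\|,\qquad \|x_{i+1}\|\le3\|c_i\|\,\|x_i\|. \tag{4.3}$$
There is an $n\times N$ matrix $W$ with $\|W\|_F\le C\delta$ such that, over each cycle, the matrices $A_i=(B_i-I,\ W)$ form an $\omega$-sweep with $\omega=\tau(1+\eta)/(1-\eta)$.

**Proof:** By (1.3), $\|F(x)-x\|\le\|x\|^{1+\rho}$. The first inequality follows by induction from
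$$x_{i+1}=B_i^{-1}\big((B_i-I)x_i-(F(x_i)-x_i)\big).$$
For the second, use $\|x_{i+1}\|\le2\|F(x_{i+1})\|\le2\|c_i\|\|s_i\|$ and $\|s_i\|\le\frac32\|x_i\|$.

Let $v_i=(y_i-s_i)/\|s_i\|$. Then $(B_{i+1}-I)u_i=v_i$ and $\|v_i\|\le\varepsilon_i\le2^{-\rho i}\delta$. Put $\alpha_i=\eta(\varepsilon_i/\delta)^{1/2}\le\eta$, and let $W$ have columns $-v_i/\alpha_i$. Then
$$\|W\|_F^2\le\eta^{-2}\delta\sum_i\varepsilon_i\le C\delta^2.$$
With $e_0,\dots,e_{N-1}$ the coordinate vectors of $\mathbb R^N$, define
$$\bar u_i=\begin{pmatrix}u_i\\ \alpha_ie_i\end{pmatrix},\qquad \bar q_i=\begin{pmatrix}q_i\\0\end{pmatrix}.$$
Then $A_{i+1}=A_i+c_i\bar q_i^T$ and $A_{i+1}\bar u_i=0$. Since $\|\bar u_i\|\le1+\eta$, (2.2b) gives (3.1a) for the vectors $\bar u_i/\|\bar u_i\|$. Lemma 2.1 and (4.2) give (3.1b). ∎

Put $h_i=\ln(\delta/\varepsilon_i)$ for $i<N$. This sequence is increasing, and
$$h_i\ge n^a-1+\rho i\ln2. \tag{4.4}$$
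Call a cycle with first index $\ell$ and length $m$ *short* if $4m\ln\tau\le h_\ell$, and *long* otherwise.

**Lemma 4.2** For a short cycle, $A_{\ell+m}=A_\ell P$ with $\|P\|\le1+2^{-\rho\ell/4}$.

**Proof:** Let $U,Q,\bar U,\bar Q$ have as columns the vectors $u_i,q_i,\bar u_i,\bar q_i$ of the cycle. Put $X=Q^TU$, so that $U=QX$. We have $\det X\ge\tau^{-m}$ and $\|X\|_F^2=m$. By the arithmetic–geometric mean inequality, the product of the $m-1$ largest singular values of $X$ is at most $\sqrt e$ (as in [Hong & Pan, 1992]). So for any cycle,
$$\|X^{-1}\|\le2\tau^m. \tag{4.5}$$
Since $A_{\ell+m}\bar U=0$, the matrix of the columns $c_i$ is $-A_\ell\bar UX^{-1}$. We may therefore take
$$P=I-\bar UX^{-1}\bar Q^T=(I-\bar Q\bar Q^T)-(\bar U-\bar QX)X^{-1}\bar Q^T.$$
Here $\|\bar U-\bar QX\|=\alpha_\ell=\eta e^{-h_\ell/2}$. For a short cycle this gives $\|P\|\le1+2\eta e^{-h_\ell/4}$, and (4.4) completes the proof. ∎

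**Lemma 4.3** The number of long cycles is at most $(1+o(1))\nu$ as $n\to\infty$, uniformly in $F,x_0,B_0,\delta$ and $N$.

**Proof:** Divide (3.4) by $t^2$ and let $t\to0$. For a cycle of length $m\ge2$ this gives
$$\sum_{i=\ell}^{\ell+m-2}\|c_i\|^2\le\omega^4\|A_\ell\|_F^2\le C.$$
By (4.3) and the arithmetic–geometric mean inequality,
$$\|x_{\ell+m-1}\|\le\big(C/\sqrt{m-1}\big)^{m-1}\|x_\ell\|.$$
Hence $h_{\ell+m-1}\ge\frac14\rho\,m\ln m$ once $m$ exceeds a constant.

Let $m_1,\dots,m_T$ be the lengths of the long cycles, and put $b=\rho/(16\ln\tau)$. By (4.4), $m_j\ge(n^a+j)/C$. There is therefore a constant $j_0$ such that
$$m_{j+1}\ge b\,m_j\ln m_j\ge e\,m_j\qquad(j_0\le j<T).$$
Put $y=\ln n/(\ln\ln n)^2$. For $j\ge j_0+\lceil y\rceil$ we have $\ln m_j\ge y$, so each further long cycle increases $\ln m_j$ by at least $\ln(by)$. Since $a\ln n-C\le\ln m_j\le\ln n$,
$$T\le j_0+\lceil y\rceil+\frac{(1-a)\ln n+C}{\ln(by)}=(1+o(1))\nu.\qquad\blacksquare$$

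**Theorem 4.4** Let $\tau>1$, $0<\rho\le1$, $0\le a<1$, $0<r<1$ and $\lambda>\tau^2$. There is $n_0$, depending only on these numbers, such that the following holds for $n\ge n_0$. Suppose $F$ is differentiable and satisfies (1.3) on an open ball about $0$ containing $x_0$, and (4.1) holds with $0<\delta\le\lambda^{-\nu}$. Then Algorithm II is well defined, and at every iteration
$$\|x_{i+1}\|\le r\|x_i\|,\qquad \|B_i-I\|_F\le\lambda^\nu\delta.$$
The iterates either reach $0$ or converge to it Q-superlinearly.

**Proof:** Choose $0<\eta\le\min\{1/8,r/4\}$ so small that $\omega^2<\lambda$, and choose $\lambda_1\in(\omega^2,\lambda)$. For large $n$ we have $\delta\le\eta$. Assume (4.2).

The bounds in Lemma 4.2 have a bounded product over $\ell=0,1,2,\dots$. Dividing them out, we may apply Theorem 3.3 with only the $T$ long cycles counted as sweeps. By Lemma 4.3,
$$\|B_N-I\|_F\le\|A_N\|_F\le C'\lambda_1^T\delta\le\eta\lambda^\nu\delta\le\eta$$
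for $n\ge n_0$, where $C'$ and $n_0$ depend only on the numbers in the statement. By induction, (4.2) holds throughout, and (4.3) gives the linear convergence. Since $\|F(x_i)\|\ge\|x_i\|/2$, the algorithm can stop only at $0$.

Suppose it never stops, and write $E_i=B_i-I$. For a complete cycle, let $V$ have the columns $v_i$, and let $Q,X$ be as in Lemma 4.2. By (2.2),
$$E_{\ell+m}=E_\ell(I-QQ^T)+VX^{-1}Q^T,$$
and so
$$\|E_{\ell+m}\|_F^2=\|E_\ell\|_F^2-\|E_\ell Q\|_F^2+\|VX^{-1}\|_F^2.$$
By (4.5), the last term is at most $4n\tau^{2n}\varepsilon_\ell^2$, which is summable over the cycles. Hence $E_\ell Q\to0$, and therefore $\|E_{\ell+m}-E_\ell\|_F^2\to0$. This last quantity is the sum of $\|c_i\|^2$ over the cycle. Thus $c_i\to0$, and (4.3) gives Q-superlinear convergence. ∎

## 5. Examples of Failure

We now show that Theorem 4.4 is nearly best possible. A sequence of steps can pass the restart test while its span contains a direction $d$ that is almost orthogonal to every step. This is the phenomenon behind Kahan's [1966] ill-conditioned triangular matrices. A minute nonlinearity then suffices to keep an error along $d$ in the Jacobian approximation, and two further steps multiply that error by nearly $(\tau^4-\tau^2+1)^{1/2}$. We repeat this in about $\nu$ stages.

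We first prescribe the steps and recover the matrices from them. Lemmas 5.1 and 5.2 show that the resulting data are almost those of the identity map. Theorem 5.3 interpolates them.

### The steps

Let $1<\lambda<(\tau^4-\tau^2+1)^{1/2}$. Choose $\theta\in(0,\pi/2)$ and $\eta\in(0,1)$ so that
$$\sin\theta>1/\tau,\qquad \mu^{1-\eta}>\lambda,\qquad\text{where }\mu=(1+\cos^2\theta/\sin^4\theta)^{1/2}.$$
Put $T=\lfloor(1-\eta)\nu\rfloor$, $\beta=n^{-2}$ and $t_1=(\beta^2\exp(-n^a))^{1/\rho}$. Given $t_j$, let $m_j$ be the least integer with $\sin^{m_j}\theta\le t_j^3$, and put
$$b_j=\beta^{m_j}t_j^5,\qquad t_{j+1}=b_j^5.$$
Let $\kappa_T\in[\frac12,1)$ be a parameter, and put
$$\kappa_j=\kappa_T\mu^{j-T},\qquad l_j=\frac{b_j\kappa_j\tan\theta}{1-\kappa_j}\qquad(1\le j\le T).$$
In what follows $n$ is large, and all estimates are uniform in $n$, $j$ and $\kappa_T$. We have $b_j\le t_j\le\beta^2$. Since $\kappa_j\ge n^{-o(1)}$, we also have $\kappa_j^2\tan\theta\ge\beta$. For $j<T$, $\kappa_j\le1/\mu$ and $l_j=O(b_j)$.

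The definitions give $\ln(1/t_{j+1})\le C\ln n\,\ln(1/t_j)$, so $m_j\le n^a(C\ln n)^j$. Hence
$$\sum_{j\le T}(m_j+5)\le n^{a+(1-\eta)(1-a)+o(1)}\le n. \tag{5.1}$$
We can therefore choose orthonormal vectors $w$, $d_1$, $g_j$ and $e_{jk}$ in $\mathbb R^n$, for $1\le j\le T$ and $1\le k\le m_j$. Define unit vectors $d_j$ and matrices $G_j$ by
$$d_{j+1}=\frac1\mu\Big(d_j-\frac{\cos\theta}{\sin^2\theta}\,g_j\Big),\qquad G_j=I+\frac{\kappa_j\sin\theta}{\cos^2\theta}\,wd_j^T.$$
Then $G_jw=w$ and
$$G_j=G_{j+1}\Big(I+\frac{\kappa_j}{\sin\theta\cos\theta}\,wg_j^T\Big). \tag{5.2}$$

To describe stage $j$ we drop the subscript $j$. Define the unit vectors
$$p_{m+1}=d,\qquad p_k=\cos\theta\,e_k+\sin\theta\,p_{k+1}\quad(k=m,\dots,1),$$
$$z=\cos\theta\,w+\sin\theta\,g,\qquad z'=\sin\theta\,w-\cos\theta\,g,\qquad v=\cos\theta\,d+\sin\theta\,z.$$
The stage consists of the steps in Table I, in order. The last stage ends with its step of type 5, whose index we call $N$. For $i<N$ the table also describes
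$$M_i=I+s_{i+1}\hat s_i^T/\|\hat s_i\|^2.$$
In the last row, $p^+$ is the vector $p_1$ of the next stage, and $\gamma_j=t_{j+1}/(\kappa_jl_j)\le b_j^3$.

| Type | $s_i$ | $\hat s_i$ | $M_i-I$ |
|---|---|---|---|
| 1 | $t\,p_1$ | $s_i$ | $\beta\,p_1p_1^T$ |
| 2 | $\beta t\,p_1$ | $s_i$ (restart) | $(t^4/\beta)\,e_1p_1^T$ |
| 3 | $\beta^{k-1}t^5e_k$, $k=1,\dots,m$ | $\beta^{k-1}t^5\sin\theta\,(\sin\theta\,e_k-\cos\theta\,p_{k+1})$ | rank one, norm $\beta/\sin\theta$ |
| 4 | $b\,v$ | $b\sin\theta\,z$ | $\kappa\,wz^T/((1-\kappa)\cos\theta)$ |
| 5 | $l\,w$ | $l\sin\theta\,z'$ | $-\kappa\,wz'^T/\sin\theta$ |
| 6 | $-\kappa l\,w$ | $s_i$ (restart) | $-\gamma\,p^+w^T$ |

*Table I: The Steps of One Stage*

To check the third column, note first that $p_1\perp w$, and that steps of types 2 and 6 repeat the preceding direction. Before the step along $e_k$, the remembered steps span $[e_1,\dots,e_{k-1},p_k]$. Before the step of type 4 they span $[e_1,\dots,e_m,d]$. That step adds $z$, and $w=\cos\theta\,z+\sin\theta\,z'$. Steps of types 3, 4 and 5 thus have $\|\hat s_i\|/\|s_i\|=\sin\theta>1/\tau$, and cause no restart.

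### The matrices

We use a product form of the update, as Deuflhard, Freund and Walter [1990] do for Broyden's method, and run it backwards.

The factors $M_i$ of types 1, 2, 3 and 6 are $I+O(\beta)$ in the Frobenius norm. Those of types 4 and 5 have determinants $1/(1-\kappa)$ and $1-\kappa$. So all are nonsingular, and we may define nonsingular $B_0,\dots,B_N$ by
$$B_{N-1}=G_T,\qquad B_i=B_{i+1}M_i\quad(0\le i<N). \tag{5.3}$$
Multiplying out the entries of Table I gives, for $i$ of type 4 in a stage $j<T$,
$$M_{i+1}M_i=I+\frac{\kappa_j}{\sin\theta\cos\theta}\,wg_j^T. \tag{5.4a}$$
In the last stage it gives
$$B_N=G_T-\frac{\kappa_T}{\cos\theta}\,wz^T. \tag{5.4b}$$

**Lemma 5.1** The matrices $B_i$ are uniformly bounded in norm, and $\|B_0-I\|_F\le\lambda^{-\nu}$.

**Proof:** Define $\tilde B_i$ for $i<N$ by (5.3), with the factors of types 1, 2, 3 and 6 replaced by $I$. By (5.2) and (5.4a), $\tilde B_0=G_1$. Each $\tilde B_i$ is either some $G_j$, or $G_{j+1}$ times the factor of type 5 in a stage $j<T$. These matrices and their inverses are uniformly bounded.

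It follows that $B_i\tilde B_i^{-1}$ is a product of at most $n$ matrices $\tilde B_{k+1}M_k\tilde B_{k+1}^{-1}=I+O(\beta)$, one for each replaced factor. Hence $\|B_i-\tilde B_i\|_F=O(1/n)$. Equation (5.4b) bounds $B_N$. Finally, $\|G_1-I\|_F=O(\mu^{-T})$, and both $\mu^{-T}$ and $1/n$ are $o(\lambda^{-\nu})$. ∎

**Lemma 5.2** Let $i<N$ belong to stage $j$. Then $(B_{i+1}-I)s_i$ is $O(t_j^4)$ for types 1 and 2, zero for type 3, and $O(b_j^4)$ for types 4, 5 and 6.

**Proof:** Let $B^{(j)}$ be the matrix at the first step of stage $j$. The vector $w$ is fixed by $G_T$, by the factors of types 1 to 3, and by (5.4a). Therefore
$$B^{(T)}w=w,\qquad B^{(j)}w=B^{(j+1)}(w-\gamma_jp^+)\quad(j<T).$$
By Lemma 5.1, $B^{(j)}w-w=O(b_j^3)$. This settles type 6, for which $B_{i+1}=B^{(j+1)}$.

Let $A=B^{(j+1)}(I-\gamma_jp^+w^T)$ if $j<T$, and $A=B_N$ if $j=T$. The steps of types 2 to 5 form one cycle, and each is fixed by the later factors of that cycle. So $B_{i+1}s_i=As_i$ for these steps.

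Suppose $j<T$. By (5.3), $A$ fixes every vector orthogonal to $w$, to $d_{j+1}$, and to all $g_h$ and $e_{hk}$ with $h>j$. Such vectors include the $e_{jk}$ and
$$v-\sin\theta\cos\theta\,w=\cos\theta\,d_j+\sin^2\theta\,g_j.$$
Since $Aw=B^{(j)}w$, this settles types 3, 4 and 5. If $j=T$, (5.4b) shows directly that $A$ fixes the $e_{jk}$ and $v$.

In either case $p_1-\sin^m\theta\,d$ lies in $[e_1,\dots,e_m]$, so $Ap_1-p_1=O(t_j^3)$. This settles type 2. For type 1,
$$B_{i+1}p_1=B_{i+2}\big(p_1+(t_j^4/\beta)e_1\big)=Ap_1+O(t_j^3).\qquad\blacksquare$$

### The function

**Theorem 5.3** Let $\tau>1$, $0<\rho\le1$, $0\le a<1$ and $1<\lambda<(\tau^4-\tau^2+1)^{1/2}$. For all sufficiently large $n$ and every $R>0$, there are a $C^\infty$ function $F:\mathbb R^n\to\mathbb R^n$ and a start $(x_0,B_0)$ with these properties:

(a) $F$ satisfies (1.3) on $\mathbb R^n$, and $F'$ has Lipschitz constant at most $1$;

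(b) (4.1) holds with $\delta=\lambda^{-\nu}$;

(c) Algorithm II stops at a zero of $F$ of norm greater than $R$.

**Proof:** Put $x_N=-B_Ns_N$, and define the other points $x_0,\dots,x_{N+1}$ by $x_{i+1}=x_i+s_i$. By (5.4b),
$$x_N=-b_T\kappa_T\tan\theta\,w,\qquad x_{N+1}=\kappa_Tl_Tw.$$
The norm of $x_{N+1}$ tends to infinity as $\kappa_T\to1$.

Summing the steps backwards shows that each $x_i$ with $i\le N$ equals the following leading term, up to a relative error $O(\beta)$:
$$-s_i\ \ \text{(types 1–3)},\qquad -b(v+\kappa\tan\theta\,w)\ \ \text{(type 4)},$$
$$-b\kappa\tan\theta\,w\ \ \text{(type 5)},\qquad \kappa l\,w\ \ \text{(type 6)}.$$
Here we use that the leading terms of stage $j$ have norm at least $\beta b_j$, while the later stages contribute $O(b_j^5)$. In particular $\|x_0\|\le2t_1$, which with Lemma 5.1 proves (b).

Any two of these leading terms differ in length by a factor of at least $2$, unless both are of types 4 to 6 in one stage. In that case the angle between them has a positive lower bound depending only on $\theta$. So there is $c\in(0,\frac12)$, depending only on $\theta$, for which the closed balls of radius $c\|x_i\|$ about $x_0,\dots,x_N$ are disjoint. For $\kappa_T$ near $1$ the same holds with $x_{N+1}$ included.

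Put $f_i=-B_is_i-x_i$ for $i\le N$, and $f_{N+1}=-x_{N+1}$. Then $f_N=0$. Since $M_is_i=s_i+s_{i+1}$,
$$f_{i+1}-f_i=(B_{i+1}-I)s_i\qquad(i<N).$$
By Lemma 5.2, $f_i=O(t_j^4)$ at points of types 1 and 2 in stage $j$, where $\|x_i\|\ge\beta t_j/2$. At the other points of that stage, $f_i=O(b_j^4)$ and $\|x_i\|\ge\beta b_j/2$. As $b_j\le t_j\le\beta^2$,
$$\|f_i\|\le C\beta^2\|x_i\|^2\qquad(i\le N). \tag{5.5}$$

Fix a smooth function $\phi$ with $\phi(0)=1$ that vanishes on $[1,\infty)$, and define
$$F(x)=x+\sum_{i=0}^{N+1}\phi\!\left(\frac{\|x-x_i\|^2}{c^2\|x_i\|^2}\right)f_i. \tag{5.6}$$
Outside the balls, and in particular near $0$, $F(x)=x$. On the $i$-th ball,
$$\|F'-I\|\le C\|f_i\|/\|x_i\|,\qquad \|F''\|\le C\|f_i\|/\|x_i\|^2.$$
For $i\le N$ the bounds required in (a) follow from (5.5). For $i=N+1$ they hold once $\|x_{N+1}\|$ is large. Choose $\kappa_T$ so that this is the case and $\|x_{N+1}\|>R$.

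Finally, $F(x_i)=-B_is_i\ne0$ for $i\le N$, and (5.3) gives
$$B_{i+1}-B_i=F(x_{i+1})\hat s_i^T/\|\hat s_i\|^2\qquad(i<N).$$
This is (2.1b). By induction, Algorithm II generates exactly the prescribed steps and matrices. It stops at $x_{N+1}$, where $F$ vanishes. ∎

Theorems 4.4 and 5.3 with $a=0$ prove (1.4). The examples for different $n$ can also be combined into a single function.

**Corollary 5.4** For every $\tau>1$ there is a map $F:\ell_2\to\ell_2$ with Lipschitz derivative, $F(0)=0$ and $F'(0)=I$, that has the following property. For every $\delta>0$, Algorithm II stops at a nonzero root of $F$ from some start with $\|x_0\|<\delta$ and with $B_0-I$ of finite rank and Hilbert–Schmidt norm less than $\delta$.

**Proof:** Take $\rho=1$, $a=0$ and one fixed $\theta$. Place the examples for all large $n$ in mutually orthogonal subspaces, and extend each $B_0$ by the identity. Define $F$ by (5.6), summing over the points of all the examples.

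The balls remain disjoint because $c<\frac12$. For any two points, at most two terms of the sum have a nonzero value or derivative at either point. Each term has a $1$-Lipschitz derivative, so $F$ is differentiable with a $2$-Lipschitz derivative. No ball contains $0$, so $F(0)=0$ and $F'(0)=I$. The values of $F$ along each run are unchanged, and the starts tend to $(0,I)$. ∎

## 6. Summary and Conclusions

We have shown that Algorithm II, with unit steps and fixed $\tau$, has worst-case radius of convergence $n^{-\Theta(1/\ln\ln n)}$ when the Jacobian error is measured in the Frobenius norm. In the region of Theorem 4.4, that error never exceeds the initial tolerance $\delta$ by more than a factor $n^{(2\ln\tau+o(1))/\ln\ln n}$. This replaces the exponential factor in the original analysis. No bound independent of $n$ is possible, so the projection does give up a property of Broyden's method.

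We have not closed the gap between the two constants in (1.4), nor estimated how large $n$ must be. Our examples involve widely separated scales and assume exact arithmetic with no stopping tolerance. They limit what can be proved about the method, and we do not claim that such failures are likely in computation. Line searches and the inverse form of the update are not covered.
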